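# A Tight Trade-off Between Binary Variables and Inequalities in Constrained Pruning Models for Decision Trees

Claude

*Autonomous unpublished manuscript*

This paper examines how small an exact mixed-integer model for the constrained pruning of a decision tree can be. We consider trees having $m$ terminal nodes and a fixed number $K$ of side-constraints with bounded nonnegative integer coefficients, and we require the model to be correct for every linear objective function. We prove that with $t\le m$ binary variables, and any number of continuous variables and equations, the least number of inequalities is $\Theta(m^{K+1}/(t+1)^K)$ in the worst case. The lower bound is unconditional and uses only 0–1 coefficients. For $K=1$, it uses only a constraint on the number of leaf nodes. The compact 0–1 model of Sherali, Hobeika, and Jeenanunta and the dynamic programming network are therefore, up to constant factors, the two ends of one optimal curve. We also extend the lower bound to $t=O(m/\log m)$ general integer variables, with $t$ replaced by a quantity of order $t\log t$.

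*Key words:* decision trees; integer programming; extended formulations; dynamic programming; lower bounds

## 1. Introduction and Motivation

A decision tree is usually grown until it overfits its training data, and is then pruned by collapsing some of its subtrees. The pruned tree may have to meet a limit on its number of leaf nodes, along with other requirements of the application. Li et al. (2001) handle the leaf limit by dynamic programming. Sherali et al. (2009) propose instead a 0–1 program having one variable for each node. They show that its basic constraints describe the paths of an acyclic graph, and that a tree with $m$ terminal nodes can be pruned under a leaf constraint in $O(m^2)$ time. They also point out that a further side-constraint adds just one row to their model, whereas it adds a dimension to the state space of a dynamic program.

For $K$ side-constraints with small integer coefficients, as in the experiments of Sherali et al., two exact models are thus available. The 0–1 program has $O(m)$ inequalities and $2m-1$ binary variables. The dynamic program, written as a flow problem (see Martin et al. 1990), has $O(m^{K+1})$ inequalities and no binary variables. Because only $K$ rows spoil total unimodularity, one might hope for a model that is nearly as small as the first and has far fewer binary variables. We determine how far this hope can be realized.

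Results on running time do not settle the matter. Leaf-constrained pruning is a form of the tree sparsity problem, which Backurs et al. (2017) and Cygan et al. (2019) relate to $(\min,+)$-convolution. Alman and Vassilevska Williams (2026) have recently given truly subquadratic algorithms for both problems.

Lower bounds on the number of integer variables have been obtained in two other settings. Bader et al. (2018) prove such bounds when the given inequalities are kept fixed. Hildebrand et al. (2017), Cevallos et al. (2018), and Schade et al. (2023) permit arbitrary reformulations, as we do, and their work is the closest to ours. They treat problems such as matching and stable set, whose linear formulations are exponentially large. The general method of Cevallos et al. converts a model with $t$ integer variables into an approximate linear formulation, at a cost in size that is at least exponential in $t$. For binary variables, the union of polyhedra of Balas (1998) gives an exact conversion at a cost of about $2^t$. Our polytopes have linear formulations of polynomial size, so these conversions yield nothing once $t$ exceeds a constant multiple of $\log m$.

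Our contribution is to find the trade-off over the whole range $0\le t\le m$. For fixed $K$ and bounded nonnegative integer coefficients, the worst-case number of inequalities needed with $t$ binary variables is

$$\Theta\big(m^{K+1}/(t+1)^K\big).$$

In particular, under a leaf constraint alone, models of size $O(m)$ need $\Omega(m)$ binary variables, or $\Omega(m/\log m)$ general integer variables, on some trees. We are not aware of an earlier trade-off of this kind that is tight to within constant factors over such a range.

Several ingredients are borrowed. Comparing the sets of slack inequalities at different solutions goes back to Yannakakis (1991). Grouping integer vectors by residue extends the parity argument used, for example, by Lubin et al. (2022). Long branches that encode a convolution appear in Backurs et al. (2017), and modular dynamic programs appear in the satisfiability encodings of Aavani (2011). The sources of the number-theoretic ideas are given in the appendix.

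In §2, we define the class of models and establish the upper bound. Section 3 proves the lower bounds, §4 gives a numerical example, and §5 concludes.

## 2. Pruning Models with Few Binary Variables

Let $T$ be a rooted tree in which every node has zero or two children. We use the following notation.

$\mathcal N=$ set of nodes of $T$.

$\widetilde T=$ set of terminal nodes, with $|\widetilde T|=m$ and $|\mathcal N|=2m-1$.

$C[h]=$ set of nodes on the chain from $h$ to the root, both ends included.

Following Sherali et al. (2009), we identify a *pruning* with the indicator vector $z\in\{0,1\}^{\mathcal N}$ of its leaf nodes. By their Proposition 1, the prunings are precisely the binary solutions of

$$\sum_{u\in C[h]}z_u=1\qquad\forall\,h\in\widetilde T.\tag{1}$$

An *instance* consists of $T$ and $K$ side-constraints

$$\sum_{h\in\mathcal N}\alpha_{kh}z_h\ \bowtie_k\ \beta_k,\qquad k=1,\dots,K,\tag{2}$$

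where $\alpha_{kh}\in\{0,1,\dots,\Delta\}$, $\beta_k$ is an integer, and each sense $\bowtie_k$ is one of $\le$, $=$, $\ge$. Let $P$ be the convex hull of the prunings that satisfy (2).

**Definition 1.** A *formulation* with $t$ integer variables is a polyhedron $Q$ in variables $(z,y,\zeta)$, where $y\in\mathbb R^t$ and $\zeta$ has any dimension, such that

$$\operatorname{conv}\{z:\ (z,y,\zeta)\in Q,\ y\in\mathbb Z^t\}=P.$$

Its *size* is the number of inequalities describing $Q$; equations are not counted. The formulation is *binary* if these inequalities include the bounds $0\le y\le1$.

The coefficients of $Q$ are arbitrary real numbers. They may depend on the instance in any manner, but not on the objective function.

**Proposition 1.** *Fix $K,\Delta\ge1$. For $0\le t\le m$, every instance has a binary formulation with at most $t$ binary variables and size $O(m^{K+1}/(t+1)^K)$.*

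**Proof.** We run the dynamic program modulo an integer $g$, and record the carries in binary variables.

Number the terminal nodes from left to right, and let those in the subtree rooted at $h$ be $a_h+1,\dots,b_h$. Represent $h$ by an arc from $a_h$ to $b_h$. By (1), the prunings correspond to the paths from $0$ to $m$, as in Proposition 3 of Sherali et al. (2009).

Form an acyclic network with states $(a,\rho)$, where $0\le a\le m$ and $\rho\in\{0,\dots,g-1\}^K$. For every $\rho$, a copy of arc $h$ leads from $(a_h,\rho)$ to $(b_h,\rho')$, where $\rho'_k=(\rho_k+\alpha_{kh})\bmod g$. This copy *carries in row $k$* if $\rho_k+\alpha_{kh}\ge g$. We send one unit of flow from a source $(0,\rho^0)$ to a set of sinks $(m,\rho)$, and set $z_h$ equal to the total flow on the copies of $h$.

If $t<K$, take $g=\Delta m+1$ and $\rho^0=0$. The final state of a path then records the left-hand sides of (2), and we take the feasible final states as sinks. Path decomposition shows that this is a formulation without integer variables. Its size is $O(m^{K+1})$, as required.

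If $t\ge K$, let $J=\lfloor t/K\rfloor$, $L=\lceil m/J\rceil$, and $g=\Delta L$. Choose $\rho^0_k\in\{0,\dots,g-1\}$ and an integer $\kappa_k$ so that

$$\rho^0_k+\beta_k=\begin{cases}g\kappa_k+g-1&\text{if row $k$ has sense }\le,\\ g\kappa_k&\text{otherwise.}\end{cases}$$

The sinks are the states $(m,\rho)$ having $\rho_k=0$ for every equality row $k$. A path from the source to $(m,\rho)$ that has $\gamma_k$ carries in row $k$ satisfies

$$\rho^0_k+\sum_h\alpha_{kh}z_h=g\gamma_k+\rho_k.$$

Hence it satisfies (2) if and only if it ends at a sink and $\gamma_k\bowtie_k\kappa_k$ for all $k$.

For $j=1,\dots,J$, let *segment $j$* consist of the arcs $h$ with $(j-1)L\le a_h<jL$. Let $y_{jk}$ be the total flow on those copies of these arcs that carry in row $k$, and impose

$$y_{jk}\in\{0,1\}\quad\forall\,j,k,\qquad\quad\sum_jy_{jk}\ \bowtie_k\ \kappa_k\quad\forall\,k.\tag{3}$$

A path uses at most $L$ arcs of a segment. These arcs are consecutive and contribute at most $g$ to each row, so the path carries at most once per row in that segment. Every feasible pruning therefore gives a solution of (3).

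Conversely, decompose a flow satisfying (3) into paths. Each $y_{jk}$ is an average of zeros and ones and is itself binary, so every path has exactly $y_{jk}$ carries in row $k$ of segment $j$. All these paths are thus feasible, and $z\in P$.

The size is at most $(2m-1)g^K+2t+K$, and $g\le4K\Delta m/(t+1)$. □

## 3. Lower Bounds on Model Size

Our main result shows that Proposition 1 cannot be improved.

**Proposition 2.** *Fix $K\ge1$ and any senses in (2). There is a constant $c>0$, depending only on $K$, such that the following hold for $m\ge1/c$ and $0\le t\le m$.*

*(i) For some instance with $m$ terminal nodes, every binary formulation with at most $t$ binary variables has size at least $c\,m^{K+1}/(t+1)^K$.*

*(ii) Let $\tau=(t+1)\log_2(2t+2)$ and suppose that $\tau\le cm$. For some instance with $m$ terminal nodes, every formulation with at most $t$ integer variables has size at least $c\,m^{K+1}/\tau^K$.*

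*In both instances, all coefficients $\alpha_{kh}$ are 0 or 1, and the first side-constraint counts the leaf nodes.*

For part (i), we build a tree from $\Theta(t+1)$ subtrees, called modules, each of which accounts for $\Omega((m/(t+1))^{K+1})$ inequalities. The difficulty is that all the modules draw on the same $K$ budgets, and a formulation may share both its inequalities and its integer variables among them. Section 3.1 deals with shared inequalities, §3.2 with shared budgets, and §3.3 with shared integer variables.

### 3.1. Valid Functions

Let $r=2K+1$, let $M$ be the $K\times r$ matrix with entries $M_{ki}=i^{K-k}$, and for an integer $n\ge1$ define

$$\Lambda=\{x\in\mathbb Z^r:Mx=0\},\qquad V=\Lambda\cap[-n,n]^r.$$

For $K=1$, the defining equation is $x_1+x_2+x_3=0$. Because $\Lambda$ is a lattice of rank $K+1$, we have $|V|\ge c_0n^{K+1}$ for some $c_0>0$ depending only on $K$.

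Call a function $F$ on $\mathbb Z^r$ *valid* if it has the form $F(x)=\sum_iF_i(x_i)$ and is nonnegative on $\Lambda$. If $F$ is valid and $p\in\Lambda$, then $x\mapsto F(x-p)$ is also valid.

**Proposition 3.** *There exist a constant $C$, depending only on $K$, and a random valid function $F$ with $F(0)=1$, such that for every finite $S\subseteq\Lambda$,*

$$\sum_{p\in S}\Pr\big[F(x-p)>0\ \ \forall\,x\in S\big]\le C.\tag{4}$$

**Proof.** The proof is given in the appendix. □

**Proposition 4.** *Let $I$ be a finite set and let $S_1,\dots,S_s\subseteq I\times V$. For all but at most $Cs$ pairs $(e,p)\in I\times V$, there exist a valid function $G$ with $G(p)=1$ and a set $R\subseteq\bigcup_jS_j$ such that:*

*(a) $R$ meets every $S_j$ that contains $(e,p)$;*

*(b) $G(x)=0$ whenever $(e,x)\in R$; and*

*(c) for each $e'\ne e$, at most one pair in $R$ has first entry $e'$.*

**Proof.** Discard any empty sets. Let $S_{j,e}=\{x:(e,x)\in S_j\}$, and let $d_j$ be the number of indices $e$ with $S_{j,e}\neq\varnothing$. With $F$ as in Proposition 3, let $D(e,p)$ be the random set of those $j$ for which $p\in S_{j,e}$ and $F(x-p)>0$ for all $x\in S_{j,e}$. Applying (4) to each nonempty $S_{j,e}$ gives

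$$\sum_{(e,p)}\mathbb E\sum_{j\in D(e,p)}\frac1{d_j}\ \le\ \sum_j\frac{d_jC}{d_j}\ \le\ Cs.$$

Hence, for all but at most $Cs$ pairs $(e,p)$, some outcome $F$ satisfies $\sum_{j\in D(e,p)}1/d_j<1$. Fix such a pair and outcome, and put $G(x)=F(x-p)$.

List $D(e,p)$ as $j_1,j_2,\dots$ in nondecreasing order of $d_j$. Then $l/d_{j_l}<1$, so $d_{j_l}\ge l+1$. We can therefore choose successively an element of each $S_{j_l}$ so that the first entries are distinct and different from $e$. Every other $S_j$ containing $(e,p)$ has an element $(e,x)$ with $G(x)=0$; choose one. The chosen elements form $R$. □

### 3.2. Construction of the Trees

A *module* consists of a binary tree with $r$ terminal nodes, called its *head*, and an *arm* rooted at each of these nodes. Arm $i$ has a chain of *spine* nodes numbered $0,1,\dots,2nM_{1i}$ from its root. The children of each spine node other than the last are the next spine node and a *pendant* terminal node. A module thus has

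$$\mu=r+2n\sum_iM_{1i}\le c_1n$$

terminal nodes, where $c_1=r+2r^K$.

Given $N$ with $2N\mu\le m$, take any binary *top tree* with $m'=m-2N(\mu-1)\ge2N$ terminal nodes, and make $2N$ of these the roots of modules. The resulting tree $T$ has $m$ terminal nodes.

In row 1 of (2), every node has coefficient 1. Divide the pendant nodes of each arm $i$ into $2n$ consecutive groups of size $M_{1i}$. In row $k\ge2$, give coefficient 1 to exactly $M_{ki}\le M_{1i}$ nodes of each group, and coefficient 0 to all other nodes of $T$.

In a pruning, a module is *closed* if its root is a leaf. It is *open in state* $x\in\{-n,\dots,n\}^r$ if, for every $i$, spine node $(n+x_i)M_{1i}$ of arm $i$ is a leaf. Write $\iota=(1,0,\dots,0)^{\mathsf T}\in\mathbb R^K$. A closed module contributes $\iota$ to the left-hand sides of (2). A module in state $x$ contributes $\iota+b+Mx$, where

$$b=(r-1)\iota+nM\mathbf 1,\qquad\text{so that}\qquad|(Mx)_1|<b_1.\tag{5}$$

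We complete the instance by setting $\beta=m'\iota+Nb$.

Arrange the modules in $N$ pairs. A *configuration* is a pruning that retains the whole top tree and in which each pair has one closed module and one module open in a state from $V$. Every configuration satisfies (2) with equality.

For a module $e$ and a valid function $G(x)=\sum_iG_i(x_i)$, define the linear function

$$G^e(z)=\sum_{i=1}^r\sum_{u=-n}^nG_i(u)\,z_{h(e,i,u)},$$

where $h(e,i,u)$ is spine node $(n+u)M_{1i}$ of arm $i$ in $e$. This function equals $0$ when $e$ is closed, and equals $G(x)$ when $e$ is in state $x$.

**Proposition 5.** *Let $Z$ be a set of configurations in which each module other than $e$ appears open in at most one state. Then $G^e\ge0$ on $P\cap\operatorname{aff}Z$ for every valid $G$.*

**Proof.** Write $z\in P\cap\operatorname{aff}Z$ as a convex combination of feasible prunings, and let $z'$ be one having positive weight. Because $z$ satisfies (2) with equality, so does $z'$. Also, every leaf $h$ of $z'$ has $z_h>0$, and is therefore a leaf of some member of $Z$.

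It follows that $z'$ retains the top tree. If a module other than $e$ is not closed in $z'$, then its leaves are among those of its single state in $Z$. They must cover all its terminal nodes, so the module is in that state.

If $e$ is closed in $z'$, then $G^e(z')=0$. Otherwise, $z'$ retains the head of $e$ and cuts each arm at a node $h(e,i,u)$, so $e$ is in some state $x\in\{-n,\dots,n\}^r$. Let $N'$ be the number of open modules in $z'$. The states of the other open modules lie in $V$, so equality in (2) gives $N'b+Mx=Nb$. By (5), the first row forces $N'=N$. Hence $x\in\Lambda$ and $G^e(z')=G(x)\ge0$. □

### 3.3. Accounting for the Integer Variables

Fix a formulation $Q$ of size $s$ with at most $t$ integer variables. Each configuration $v$ is a vertex of $P$, so we can choose a point $\xi(v)=(v,y(v),\zeta(v))\in Q$ with $y(v)$ integral. The *color* of $v$ is the vector $y(v)$ in case (i) of Proposition 2, and its residue modulo $t+1$ in case (ii).

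Every nonempty set $A$ of configurations of one color admits weights $\lambda_v$ such that

$$\lambda_v>0\quad\forall\,v\in A,\qquad\sum_{v\in A}\lambda_v=1,\qquad\sum_{v\in A}\lambda_vy(v)\ \text{ is integral}.\tag{6}$$

This is immediate in case (i). In case (ii), choose an affine basis from $y(A)$. It has at most $t+1$ members, so we can give them positive weights that are multiples of $1/(t+1)$ and sum to one. The weighted mean is integral because the members are congruent modulo $t+1$. It lies in the relative interior of $\operatorname{conv}y(A)$, and is hence a strictly positive convex combination of all the points $y(v)$.

Identify the configurations with $(\{1,2\}\times V)^N$, where each coordinate specifies the open module of a pair and its state. A *box of order $d$* is a product of $N$ factors, of which $d$ have the form $\{(1,x),(2,x')\}$ and the others are singletons.

In each pair corresponding to a singleton factor of a box $B$, one module is closed throughout $B$. We call it *idle*. For an idle module $e$ and $p\in V$, the *neighbor* $B[e,p]$ is the box obtained by opening $e$ in state $p$ and closing its partner. A box of order $d$ has $(N-d)|V|$ neighbors, and the neighbor relation is symmetric.

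For a color $\chi$, let $Y_\chi(B)=\{y(v):v\in B\text{ has color }\chi\}$. We say that $B'$ *touches $B$ in color $\chi$* if $Y_\chi(B')$ meets $\operatorname{aff}Y_\chi(B)$, where $\operatorname{aff}\varnothing=\varnothing$.

**Proposition 6.** *For every box $B$ and color $\chi$, at most $Cs$ neighbors of $B$ touch $B$ in color $\chi$.*

**Proof.** Suppose that more than $Cs$ neighbors do so. From each such neighbor $B[e,p]$, choose a configuration $v^{e,p}$ of color $\chi$ with $y(v^{e,p})\in\operatorname{aff}Y_\chi(B)$. Let $S_j$ be the set of these pairs $(e,p)$ for which inequality $j$ of $Q$ is strict at $\xi(v^{e,p})$.

By Proposition 4, one of the touching pairs $(e,p)$ admits $G$ and $R$ as described there. Put $v^0=v^{e,p}$ and

$$A=\{v\in B:\ v\text{ has color }\chi\}\ \cup\ \{v^{e',x}:(e',x)\in R\}.$$

By (a), every inequality that is strict at $\xi(v^0)$ is strict at $\xi(v)$ for some $v\in A$. By (b), and because $e$ is closed in the remaining members of $A$, the function $G^e$ vanishes on $A$. On the other hand, $G^e(v^0)=1$.

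The set $Z=A\cup\{v^0\}$ satisfies the hypothesis of Proposition 5. Indeed, a module that is not idle can be open only in the state prescribed by $B$, and by (c), an idle module other than $e$ is open in at most one member of $Z$.

Take weights $\lambda_v$ as in (6). Because $y(v^0)\in\operatorname{aff}y(A)$, there are real numbers $\theta_v$ with $\sum_{v\in A}\theta_v=1$ and $\sum_{v\in A}\theta_vy(v)=y(v^0)$. Consider the affine combination

$$\xi^\varepsilon=\sum_{v\in A}(\lambda_v+\varepsilon\theta_v)\,\xi(v)-\varepsilon\,\xi(v^0).$$

It satisfies the equations of $Q$, and its $y$-part is the integral vector in (6). An inequality that is tight at every $\xi(v)$, $v\in A$, is tight at $\xi(v^0)$, and hence at $\xi^\varepsilon$. Every other inequality is strict for $\varepsilon=0$, and remains so for small $\varepsilon>0$.

For such $\varepsilon$, the $z$-part of $\xi^\varepsilon$ therefore lies in $P\cap\operatorname{aff}Z$. But $G^e$ takes the value $-\varepsilon$ there, contradicting Proposition 5. □

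**Proposition 7.** *Let $N=4(t+1)$ in case (i), and $N=4\lceil\tau\rceil$ in case (ii). Then $s>N|V|/(8C)$.*

**Proof.** Let $W_\chi(B)=2^{\dim\operatorname{aff}Y_\chi(B)}$, with $W_\chi(B)=0$ if $Y_\chi(B)$ is empty. For neighbors $B$ and $B'$, with touching understood in color $\chi$, we claim that

$$W_\chi(B\cup B')\ \ge\ W_\chi(B)\,\mathbf 1[B'\text{ does not touch }B]+W_\chi(B')\,\mathbf 1[B\text{ does not touch }B'].\tag{7}$$

If at most one term on the right is positive, this follows from monotonicity. If both are positive, then each of the two sets $Y_\chi$ has a point outside the affine hull of the other. Their union then has a larger dimension than either, and the left-hand side is at least twice the larger term.

Let $\Phi_d$ be the average of $\sum_\chi W_\chi(B)$ over the boxes of order $d$. A box of order $0$ is a single configuration, so $\Phi_0=1$.

Suppose that $Cs\le N|V|/8$, and let $d<N/2$. Choose a box $B$ of order $d$ and then a neighbor $B'$, both uniformly. By symmetry, $(B',B)$ has the same distribution as $(B,B')$. The union $B\cup B'$ is a uniform box of order $d+1$, because each such box arises from exactly $2(d+1)$ ordered pairs. For fixed $B$ and $\chi$, Proposition 6 shows that $B'$ touches $B$ with probability at most

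$$\frac{Cs}{(N-d)|V|}\le\frac14.$$

Summing (7) over the colors and averaging, we obtain $\Phi_{d+1}\ge\frac32\Phi_d$. Consequently,

$$\Phi_{N/2}\ge(3/2)^{N/2}>2^{N/4}.$$

In case (i), there are at most $2^t$ colors, each with $W_\chi\le1$. In case (ii), there are at most $(t+1)^t$ colors, each with $W_\chi\le2^t$. In both cases $\Phi_{N/2}\le2^{N/4}$, a contradiction. □

**Proof of Proposition 2.** Take $N$ as in Proposition 7. If $2c_1N\le m$, let $n=\lfloor m/(2c_1N)\rfloor\ge m/(4c_1N)$. Then $2N\mu\le m$, so the construction applies, and

$$s>\frac{c_0Nn^{K+1}}{8C}\ge\frac{c_0}{8C(4c_1)^{K+1}}\cdot\frac{m^{K+1}}{N^K}.\tag{8}$$

In case (ii), we have $N\le8\tau$, so this proves the assertion for sufficiently small $c$. In case (i), it proves the assertion for $t\le t_0\equiv\lfloor m/(8c_1)\rfloor-1$, where $t_0\ge0$ if $c$ is small.

For $t>t_0$, the bound claimed in (i) is of order $m$, and we use the instance built for $t_0$. A formulation with at most $t_0$ binary variables has size $\Omega(m)$ by (8). Any other binary formulation has at least $2(t_0+1)=\Omega(m)$ bounding inequalities. □

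**Remark 1.** Proposition 6 combines only points of the same color, so different colors may use unrelated polyhedra. Thus, for $t\le t_0$, suppose that $2^t$ polyhedra project into $P$ and that their projections together contain all feasible prunings of the instance in (i). Then one of them needs $\Omega(m^{K+1}/(t+1)^K)$ inequalities. To see this, color each configuration by a polyhedron that covers it, and take $y\equiv0$. □

**Remark 2.** For the single constraint $\sum_hz_h\le\beta$, the lower bounds already apply to least-squares regression trees. It suffices that the model contain a mixed-integer point above each feasible pruning, and that it return the correct optimal value for every sum-of-squared-errors objective.

Indeed, the proof of Proposition 6 produces a mixed-integer point whose $z$-part $z^*\notin P$ satisfies (1) and $\sum_hz^*_h=\beta$. Choose $f$ with $f^{\mathsf T}z^*<\min_Pf^{\mathsf T}z$. Subtracting a large constant from every $f(h)$ preserves this inequality. It also makes every gain $g_h=f(h)-f(h')-f(h'')$ positive, where $h'$ and $h''$ are the children of $h$.

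For each nonterminal $h$, let $\psi_h\in\mathbb R^{\widetilde T}$ be a unit vector that has sum zero, is constant on the subtree of each child of $h$, and vanishes elsewhere. These vectors are orthonormal. Place one observation at each terminal node, with response vector $\sum_h\sqrt{g_h}\,\psi_h$. The resulting squared-error function has the same gains as $f$, so the two objectives differ by a constant on the solutions of (1). The model therefore returns too small a value for these data. □

## 4. Illustrative Example

To illustrate Proposition 1, consider the example of Li et al. (2001), as used in §4 of Sherali et al. (2009). The tree has eight terminal nodes, and exactly five leaves are required. Its arcs and errors are as follows.

| $h$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 | 13 | 14 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $a_h$ | 0 | 0 | 4 | 0 | 3 | 4 | 7 | 0 | 1 | 4 | 6 | 1 | 2 | 4 | 5 |
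| $b_h$ | 8 | 4 | 8 | 3 | 4 | 7 | 8 | 1 | 3 | 6 | 7 | 2 | 3 | 5 | 6 |
| Error | 38 | 16 | 13 | 10 | 0 | 9 | 3 | 2 | 5 | 4 | 3 | 2 | 2 | 0 | 0 |

The original model has 15 binary variables. With $t=4$, we obtain $g=2$, $\rho^0=1$, and $\kappa=3$. The network has 30 arcs and admits exactly the prunings with an odd number of leaves. The side-constraint becomes $y_1+y_2+y_3+y_4=3$.

The pruning with leaves $\{3,4,2\}$ has error 23 and $y=(1,0,1,0)$. The pruning with leaves $\{7,8,4,13,14,10,6\}$ has error 13 and $y=(1,1,1,1)$. Their midpoint satisfies the linear constraints and has error 18, but it is excluded because $y_2=y_4=1/2$. The mixed-integer optimum is 19. It is attained by $\{7,8,4,5,6\}$ with $y=(1,1,0,1)$, and by $\{7,11,12,4,2\}$ with $y=(1,1,1,0)$. These are the two solutions reported by Sherali et al.

## 5. Summary and Conclusions

We have shown that, for a fixed number $K$ of side-constraints with bounded nonnegative integer coefficients, the smallest exact pruning model with $t\le m$ binary variables has worst-case size $\Theta(m^{K+1}/(t+1)^K)$. A dynamic program on residues, with binary carries, attains this bound. Even under a leaf constraint alone, the number of binary variables in the model of Sherali et al. (2009) can be reduced by no more than a constant factor if its size is to remain linear on all trees.

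These results concern model size, and do not bound the running time of a solver for a particular objective. The hard trees depend on $t$, and the constant in the lower bound is very small. For general integer variables, a factor of order $(\log t)^K$ separates the upper and lower bounds. Closing this gap, and finding the corresponding trade-off for complete binary trees, are left for future research.

## Appendix. Proof of Proposition 3

The construction uses random dilations, as in the work of Erdős (1965) on sum-free sets. We amplify them by a vote, in the spirit of the Hamming-ball construction of Kříž (1987), and combine them with an intersecting code (see Cohen and Lempel 1985). Apart from $K$, $r$, $M$, and $\Lambda$, the notation below is local. We write $\|\theta\|$ for the distance from $\theta$ to the nearest integer, and $\mathbf e(\theta)=\exp(2\pi\sqrt{-1}\,\theta)$.

**Step 1: The random function.** Fix a prime $q>r$, and let $\mathcal W$ be the set of nonzero $w\in\mathbb F_q^r$ with $Mw=0$. Any $K$ columns of $M$ form a nonsingular Vandermonde matrix modulo $q$. Each $w\in\mathcal W$ therefore has at least $K+1$ nonzero entries among its $2K+1$ positions, and any two members of $\mathcal W$ have intersecting supports. Let $\delta_w$ denote the unit vectors of $\mathbb F_q^{\mathcal W}$, and set

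$$J=r(K+1),\qquad L=rJ+1,\qquad\varepsilon=\frac1{qr^K},\qquad E=\{1,\dots,L\}\times\mathcal W.$$

Choose $\lambda\in(\mathbb R/\mathbb Z)^E$ uniformly. We say that *voter* $l\in\{1,\dots,L\}$ assigns $\gamma\in\mathbb F_q^{\mathcal W}$ to an integer $u$ if

$$\|\lambda_{l,w}u-\gamma_w/q\|<\varepsilon\qquad\forall\,w\in\mathcal W.$$

A voter assigns at most one vector to $u$, because $\varepsilon<1/(2q)$. If all but at most $J$ voters assign $\gamma$ to $u$, then $u$ has the *label* $\varphi(u)=\gamma$. Labels are unique because $L>2J$, although some integers may have none. Note that $\varphi(0)=0$.

Suppose that $x\in\Lambda$ and that every $x_i$ has a label. Because $L>rJ$, some voter assigns $\varphi(x_i)$ to $x_i$ for all $i$. As $Mx=0$, it follows that

$$\Big\|\sum_iM_{ki}\,\varphi(x_i)_w/q\Big\|<\varepsilon\sum_iM_{ki}\le\frac1q\qquad\forall\,k,w.$$

The left-hand side is a multiple of $1/q$, so it is zero. Hence

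$$\big(\varphi(x_1)_w,\dots,\varphi(x_r)_w\big)\in\mathcal W\cup\{0\}\qquad\forall\,w\in\mathcal W.\tag{9}$$

Define $F(x)=1+\sum_if_i(x_i)$, where

$$f_i(u)=\begin{cases}0&\text{if }\varphi(u)=0,\\ -1/|\operatorname{supp}w|&\text{if }\varphi(u)=w_i\delta_w\text{ for some }w\in\mathcal W\text{ with }w_i\ne0,\\ r&\text{in all other cases.}\end{cases}$$

Then $F(0)=1$. To verify validity, let $x\in\Lambda$. If the third case occurs for some $i$, then $F(x)>0$. Otherwise, each label $\varphi(x_i)$ has at most one nonzero entry, so the vectors in (9) have disjoint supports. At most one of them is then nonzero. If there is one, say for $w$, all negative terms equal $-1/|\operatorname{supp}w|$ and have $i\in\operatorname{supp}w$. Thus $F(x)\ge0$ in every case. Moreover,

$$F(x)=0\quad\text{if, for some }w\in\mathcal W,\ \ \varphi(x_i)=w_i\delta_w\ \ \forall\,i.\tag{10}$$

**Step 2: Regular sets are likely to contain a zero.** Choose an integer $H\ge1$ so large that

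$$\cos^{2H}(\pi\varepsilon)<\eta\equiv\tfrac12(2H+1)^{-r|E|}.$$

This is possible because the left-hand side decreases exponentially in $H$, and the right-hand side only polynomially. Let $\mathcal H=\{-H,\dots,H\}^r$. Call a finite nonempty set $B\subseteq\Lambda$ *regular* if, for each $u\in\mathcal H$, the map $b\mapsto u^{\mathsf T}b$ is either identically zero or injective on $B$. We claim that, for a constant $C_1\ge1$ depending only on $K$, every regular $B$ satisfies

$$\Pr[F>0\text{ throughout }B]\le C_1|B|^{-(K+2)}.\tag{11}$$

We may assume that $|B|\ge2$. For each matrix $U$ whose rows are indexed by $E$ and belong to $\mathcal H$, let

$$A_U=\frac1{|B|}\sum_{b\in B}\mathbf e(\lambda^{\mathsf T}Ub).$$

Call $U$ *trivial* if $Ub=0$ for all $b\in B$. If $U$ is nontrivial, regularity makes the vectors $Ub$ distinct, so $\mathbb E|A_U|^2=1/|B|$. Call $U$ *large* if it is nontrivial and $|A_U|>\eta$. Each $U$ is large with probability at most $1/(\eta^2|B|)$.

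Call matrices $U_1,\dots,U_l$ *independent* if the sum of their column spaces in $\mathbb R^E$ is direct. In that case, the random vectors $\lambda^{\mathsf T}U_j\in(\mathbb R/\mathbb Z)^r$ are stochastically independent. Indeed, for integer vectors $c_j$, we have $\sum_jU_jc_j=0$ exactly when every $U_jc_j=0$, so their joint Fourier coefficients factor. Because $A_U$ depends only on $\lambda^{\mathsf T}U$, a union bound shows that $K+2$ independent large matrices exist with probability at most

$$\left(\frac{(2H+1)^{r|E|}}{\eta^2|B|}\right)^{K+2}.$$

To prove (11), it suffices to find a zero of $F$ in $B$ whenever no such matrices exist.

Take a maximal independent family of large matrices. It has at most $K+1$ members, so their columns span a space $X$ of dimension at most $J$. Choose at most $J$ coordinates in $E$ onto which $X$ projects injectively. Discard the voters owning these coordinates, and let $E'$ consist of all coordinates of the remaining voters. If the rows of $U$ outside $E'$ are zero, then its column space meets $X$ only in $0$. By maximality, no such $U$ is large.

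Divide a nonzero element of $B$ by the greatest common divisor of its entries to obtain $\hat w\in\Lambda$. Its residue $w$ modulo $q$ belongs to $\mathcal W$. For $a=(l,w')\in E'$, let $\Theta_{ai}=\hat w_i/q$ if $w'=w$, and $\Theta_{ai}=0$ otherwise. Define

$$\Psi(b)=\prod_{a\in E'}\prod_{i=1}^r\cos^{2H}\big(\pi(\lambda_ab_i-\Theta_{ai})\big).$$

Using $\cos^{2H}(\pi\theta)=4^{-H}\sum_{j=-H}^H\binom{2H}{H+j}\mathbf e(j\theta)$, we obtain

$$\frac1{|B|}\sum_{b\in B}\Psi(b)=\sum_Uc_U\,\mathbf e(-\langle U,\Theta\rangle)\,A_U.\tag{12}$$

Here $U$ ranges over the matrices whose rows outside $E'$ are zero. The coefficients $c_U$ are nonnegative and sum to one, and the coefficient of the zero matrix is at least $2\eta$.

A trivial $U$ satisfies $U\hat w=0$, so $\langle U,\Theta\rangle=0$ and its term in (12) equals $c_U$. No other $U$ in the sum is large, so the other terms have total absolute value at most $\eta$. Hence some $b\in B$ has $\Psi(b)\ge\eta>\cos^{2H}(\pi\varepsilon)$.

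Every factor of $\Psi(b)$ is at most one, so $\|\lambda_ab_i-\Theta_{ai}\|<\varepsilon$ for all $a\in E'$ and all $i$. Thus every remaining voter assigns $w_i\delta_w$ to $b_i$. At most $J$ voters were discarded, so (10) gives $F(b)=0$. This proves (11).

**Step 3: Most translates contain large regular sets.** For a finite nonempty $S\subseteq\Lambda$ and $p\in S$, let $\ell_S(p)\ge1$ be the largest size of a regular subset of $S-p$. We claim that for every integer $\ell\ge1$,

$$\big|\{p\in S:\ell_S(p)\le\ell\}\big|\le(|\mathcal H|\,\ell)^{\dim\operatorname{aff}S}.\tag{13}$$

We use induction on the dimension, the case of dimension zero being clear. Otherwise, let $\mathcal H'$ consist of those members of $\mathcal H$ that are nonconstant as linear functions on $S$. This set contains a unit vector. Choose a maximal $B\subseteq S$ on which every member of $\mathcal H'$ is injective. Then $B-p$ is regular for every $p\in S$. If $|B|>\ell$, the set in (13) is empty.

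If $|B|\le\ell$, maximality shows that $S$ is covered by the sets

$$S'=\{x\in S:u^{\mathsf T}x=u^{\mathsf T}b\},\qquad u\in\mathcal H',\ b\in B.$$

There are at most $|\mathcal H|\ell$ of these. Each has a smaller dimension than $S$, and $\ell_{S'}(p)\le\ell_S(p)$ for $p\in S'$. The induction hypothesis now gives (13).

Finally, list $S$ as $p_1,p_2,\dots$ in nondecreasing order of $\ell_S$. Because $\dim\operatorname{aff}S\le K+1$, inequality (13) yields $\ell_S(p_j)\ge j^{1/(K+1)}/|\mathcal H|$. Applying (11) to a largest regular subset of each $S-p_j$, we conclude that

$$\sum_{p\in S}\Pr[F>0\text{ throughout }S-p]\le C_1|\mathcal H|^{K+2}\sum_{j\ge1}j^{-(K+2)/(K+1)}.$$

The series converges, and we take the right-hand side as $C$. □
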